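# A short proof of square-root regret for elastic job scheduling

Claude

*Autonomous unpublished manuscript*

**Keywords:** Queueing networks; Job scheduling; Bandit convex optimization

## Abstract

In elastic job scheduling, a policy chooses the size and the server of each job arriving at a bipartite network. The utility of a job is an unknown concave function of its size and is observed, with noise, when the job completes. Arrival and service rates are also unknown. Fu and Modiano proved that regret $\tilde O(\sqrt T)$ is achievable over a horizon $T$, by extending a multidimensional ellipsoid-type bandit algorithm to unknown constraints. We give a short, self-contained proof of this result using a simpler policy. Queue lengths serve as prices, and each job class runs a one-dimensional learner on its utility net of the price. The analysis consists of one potential argument for the learner and one drift inequality for the queues. It gives regret $O(\sqrt T\log T)$ with explicit constants, feedback delay included, and queues of size $O(\sqrt T)$ on every sample path.

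## 1. Introduction

Many computing jobs can be run for a longer or shorter time, with diminishing returns. A scheduler for such *elastic* jobs decides both where each job runs and how much service it receives. When the returns are unknown, it must learn them from the jobs it schedules.

Fu and Modiano [1] formulated this problem for $K$ job classes and $M$ parallel servers. Their main result [1, Theorems 4 and 5] is that an admissible policy achieves regret $\tilde O(\sqrt T)$, even when utilities are observed only at job completion. Their proof treats the job sizes as a single $K$-dimensional decision. It replaces the unknown capacity region by an exact penalty and builds confidence intervals for that penalty. It then extends the Stochastic Convex Bandit Algorithm (SCBA) of Agarwal et al. [2] to accept these intervals, and converts a bound on constraint violation into a bound on the queues. The geometric analysis of SCBA is taken from [2].

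In this paper we prove the same guarantee, under the same assumptions, without these steps. Each class pays a price proportional to the shortest queue it can reach, and learns a job size that does well net of this price. The classes interact only through prices, so each learning problem is one-dimensional. A class sends no work when its price exceeds the largest possible marginal utility. This rule bounds the queues however the learners behave, and the rates never have to be estimated.

Our contributions are the following. First, we give a complete proof of the $\tilde O(\sqrt T)$ guarantee that invokes no result from bandit or queueing theory. Second, we make the dependence on the network size explicit: the regret is
$$O\big((K\log T+K^2+M)\sqrt{KT}+MK^2\big).$$
The bound for SCBA carries a factor $K^{16}$, and [1, Section 8] asks whether separability of the objective can be used to reduce the dependence on $K$. Third, our queue bound is deterministic.

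The result we reprove is the achievability of $\tilde O(\sqrt T)$ regret. We do not reanalyze the particular policy of [1], which is defined through SCBA. Our ingredients are known, and the contribution lies in combining them. The learner is a grid version of the one-dimensional kernel method of Bubeck, Eldan and Lee [3]. Queue-based prices and admission thresholds come from the drift-plus-penalty method [4]. The static benchmark and the use of priority sampling jobs come from [1].

The paper is organized as follows. Section 2 states the model, and Section 3 splits the regret into two terms. Section 4 presents and analyzes the learner. Section 5 gives the policy and proves the main theorem. Section 6 discusses related works, and Section 7 concludes.

## 2. Model and problem formulation

### 2.1. System model

We use the model of [1]. In slot $t=1,\dots,T$, there are $a_k(t)$ arrivals of class $k\in\{1,\dots,K\}$, and server $m\in\{1,\dots,M\}$ offers $c_m(t)$ units of service. The vectors of arrivals and services are i.i.d. over time, with entries in $[1,C]$ and means $\lambda_k$ and $\mu_m$.

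Each arriving job of class $k$ is assigned a size in $[0,B]$ and a server in a given nonempty set $S_k$. The workload at server $m$ starts at $Q_m(1)=0$ and follows
$$Q_m(t+1)=\big[Q_m(t)+(\text{total size sent to }m\text{ in slot }t)-c_m(t)\big]^+ .$$
Service is non-preemptive. As in [1, Section 5.4], the policy may give some waiting jobs priority over others.

The utility function $f_k:[0,B]\to[0,C]$ is concave, non-decreasing and $L$-Lipschitz, with $f_k(0)=0$. When a class-$k$ job of size $x$ completes, it earns $f_k(x)$ and the policy observes $f_k(x)+\epsilon$. The noise $\epsilon$ is drawn independently for each job, has mean zero, and satisfies $|\epsilon|\le C$.

### 2.2. Problem formulation

An *admissible* policy knows $T,B,C,L$ and the sets $S_k$. It sees arrivals, services and utility observations as they occur, but does not know $f_k$, $\lambda_k$ or $\mu_m$. Let $U(\pi,T)$ be the total utility of the jobs that policy $\pi$ completes in $T$ slots. Let $\Pi^*$ be the set of all policies, admissible or not.

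**Definition 1** (*Regret*)**.** $R(\pi,T)=\sup_{\pi^*\in\Pi^*}\mathbb E[U(\pi^*,T)]-\mathbb E[U(\pi,T)]$.

The goal is an admissible policy with $R(\pi,T)=\tilde O(\sqrt T)$.

## 3. General upper bound on the regret

This section follows the decomposition in [1, Section 3]. We include the proofs.

### 3.1. Upper bound on the optimal utility

Let $\Lambda$ be the set of $\boldsymbol x\in[0,B]^K$ for which there are flows $b_{km}\ge0$, vanishing unless $m\in S_k$, with
$$\sum_m b_{km}=\lambda_kx_k\quad\forall k,\qquad \sum_k b_{km}\le\mu_m\quad\forall m .$$
Let $\boldsymbol x^*$ maximize $\sum_k\lambda_kf_k(x_k)$ over the compact set $\Lambda$, and call the maximum $OPT$. Note that $OPT\le KC^2$. If $b^*_{km}$ are flows for $\boldsymbol x^*$, then for all $q_1,\dots,q_M\ge0$,
$$\sum_k\lambda_kx_k^*\min_{m\in S_k}q_m\le\sum_{k,m}b^*_{km}q_m\le\sum_m\mu_mq_m.\tag{1}$$

**Proposition 1.** *Every $\pi\in\Pi^*$ satisfies $\mathbb E[U(\pi,T)]\le T\cdot OPT$.*

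**Proof.** Count each unfinished job as having size $0$. Let $Tb_{km}$ be the expected total size of the class-$k$ jobs sent to server $m$. A server cannot complete more work than it offers, so $\sum_kb_{km}\le\mu_m$.

For $I\subseteq[0,B]$, let $\nu_k(I)$ be the expected number of class-$k$ jobs with size in $I$, divided by $\lambda_kT$. Then $\nu_k$ is a probability measure on $[0,B]$ with mean $x_k=\sum_mb_{km}/\lambda_k$, so $\boldsymbol x\in\Lambda$. By Jensen's inequality,
$$\mathbb E[U(\pi,T)]=T\sum_k\lambda_k\int f_k\,d\nu_k\le T\sum_k\lambda_kf_k(x_k)\le T\cdot OPT.\qquad\square$$

### 3.2. Lower bound on the general utility

Let $\hat U$ be the total utility of all jobs that arrive by slot $T$, finished or not. Each server has at most one partly served job, so the unfinished jobs at server $m$ have total size at most $Q_m(T+1)+B$. Since $f_k(x)\le Lx$,
$$T\cdot OPT-U(\pi,T)\le\big(T\cdot OPT-\hat U\big)+L\sum_m\big(Q_m(T+1)+B\big).\tag{2}$$
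Following [1], we call the two terms on the right the *utility regret* and the *queueing regret*. By Proposition 1, the sum of their expectations bounds $R(\pi,T)$.

## 4. Preliminaries

Consider the following learning problem with rounds $n=1,\dots,N$ and a known constant $G\ge LB$. Write $\mathbb E_n$ for expectation given the history before round $n$. This history determines a concave $L$-Lipschitz function $g_n:[0,B]\to\mathbb R$, which is hidden from the learner. The learner draws a point $X_n$ and receives feedback $Y_n$ with
$$|Y_n|\le G,\qquad\mathbb E_n[Y_n\mid X_n]=g_n(X_n).\tag{3}$$

The learner keeps a distribution on the grid $\mathcal X=\{B/N,2B/N,\dots,B\}$. It draws a point from this distribution, and then plays a uniformly random grid point between that point and the rounded mean. This sampling rule and the first two steps of the proof below are due to [3, Section 3]. Updating by the factor $1/(1+\ell)$ corresponds to the logarithmic transform of loss estimates used by Neu [5].

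---

**Algorithm 1** The One-Dimensional Learner

Set $\eta=1/(2G\sqrt N)$ and let $p_1$ be uniform on $\mathcal X$. In round $n$:

1. Let $z_n$ be a grid point nearest to the mean of $p_n$. For $y\in\mathcal X$, let $\kappa_n(\cdot\mid y)$ be uniform on the grid points between $z_n$ and $y$, endpoints included.
2. Draw $X_n$ from the distribution $r_n(x)=\sum_yp_n(y)\kappa_n(x\mid y)$, and receive $Y_n$.
3. For $y\in\mathcal X$, set
$$\ell_n(y)=\eta\,(G-Y_n)\,\frac{\kappa_n(X_n\mid y)}{r_n(X_n)},\qquad p_{n+1}(y)=\frac{p_n(y)}{Z_n\,(1+\ell_n(y))},$$
where $Z_n$ is the normalizing constant.

---

Since $\ell_n\ge0$, both $p_n$ and $r_n$ are positive on all of $\mathcal X$.

**Lemma 1.** *Fix $x^*\in[0,B]$. Let $d_n=g_n(x^*)-\mathbb E_n[g_n(X_n)]$ and $D=\sum_{n=1}^Nd_n$. Then*
$$\mathbb E\exp\!\Big(\frac{D}{8G\sqrt N}\Big)\le(3N)^2,\qquad\text{and hence}\qquad\mathbb E[D]\le16\,G\sqrt N\ln(3N).$$

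**Proof.** Let $h=\ln(3N)\ge1$, and let $y^*$ be a grid point within $B/N$ of $x^*$. Fix a round and drop its index. Write $\bar g=\mathbb E_n[g(X)]$ and $\langle p,u\rangle=\sum_yp(y)u(y)$.

*First moment.* The mean of $X$ lies halfway between $z$ and the mean of $p$, hence within $B/N$ of $z$. Jensen's inequality and the Lipschitz bound give $g(z)\ge\bar g-G/N$. Also $g(y^*)\ge g(x^*)-G/N$. Since $g$ lies above its chord between $z$ and $y^*$,
$$\sum_x\kappa(x\mid y^*)g(x)\ge\frac{g(z)+g(y^*)}2\ge\bar g+\frac d2-\frac GN .$$
By (3), $\mathbb E_n[\ell(y^*)]=\eta\big(G-\sum_x\kappa(x\mid y^*)g(x)\big)$. Moreover $\langle p,\ell\rangle=\eta(G-Y)$. Therefore
$$\mathbb E_n\big[\ell(y^*)-\langle p,\ell\rangle\big]\le-\frac{\eta d}2+\frac{\eta G}N\le-\frac{\eta d}2+\frac hN.\tag{4}$$

*Second moment.* If $x$ is $i$ grid steps from $z$, then $\kappa(x\mid y)\le1/(i+1)$ for every $y$. There are at most two such $x$ for each $i$. As $\eta^2(G-Y)^2\le1/N$,
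$$\mathbb E_n\langle p,\ell^2\rangle\le\frac1N\sum_x\frac{\sum_yp(y)\kappa(x\mid y)^2}{r(x)}\le\frac1N\sum_x\max_y\kappa(x\mid y)\le\frac2N\sum_{i=0}^{N-1}\frac1{i+1}\le\frac{2h}N.\tag{5}$$

*Potential.* For $s\ge0$ we have $1/(1+s)\le1-s+s^2$, so $Z\le1-\langle p,\ell\rangle+\langle p,\ell^2\rangle$. By the inequality of arithmetic and geometric means,
$$\rho_n:=\sqrt{\frac{p_n(y^*)}{p_{n+1}(y^*)}}=\sqrt{Z\,(1+\ell(y^*))}\le1+\frac{\ell(y^*)-\langle p,\ell\rangle+\langle p,\ell^2\rangle}2 .$$
Now (4), (5) and $1+s\le e^s$ give $\mathbb E_n[\rho_n]\le\exp\big(-\eta d_n/4+3h/(2N)\big)$. Since $d_n$ is determined before round $n$, successive conditioning yields
$$\mathbb E\Big[e^{\eta D/4}\prod_{n=1}^N\rho_n\Big]\le e^{3h/2}.$$
The product telescopes to $\sqrt{p_1(y^*)/p_{N+1}(y^*)}\ge N^{-1/2}\ge e^{-h/2}$. Thus $\mathbb E[e^{\eta D/4}]\le e^{2h}$, which is the first claim. The second follows by Jensen's inequality. $\square$

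## 5. The scheduling policy

Our policy, Priced Join-the-Shortest-Queue (P-JSQ), uses the parameters
$$H=\lceil(K+1)B\rceil,\qquad N=\lfloor T/H\rfloor,\qquad V=\sqrt{HT},\qquad G=C+LB .$$
We assume $T\ge H$, since otherwise the regret is at most $T\cdot OPT\le HKC^2$. The first $NH$ slots are divided into $N$ episodes of $H$ slots. Jobs arriving after the last episode get size $0$. We write $Q_{m,n}=Q_m((n-1)H+1)$ for the workload at the start of episode $n$.

### 5.1. The optimization and routing components

Each class runs its own copy of Algorithm 1, with one round per episode.

---

**Algorithm 2** The P-JSQ Policy

In episode $n$, each class $k$ does the following.

1. **Routing.** Send all jobs of the episode to one server minimizing $Q_{m,n}$ over $m\in S_k$. Set the price $\theta_{k,n}=\min_{m\in S_k}Q_{m,n}/V$.
2. **Job size.** Obtain $X_{k,n}$ from the learner. Give all jobs of the episode the size $x_{k,n}=X_{k,n}$ if $\theta_{k,n}\le L$, and $x_{k,n}=0$ otherwise.
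3. **Feedback.** If $\theta_{k,n}\le L$, mark one job from the first slot as a *sampling job*. Once its utility observation $\hat f$ is available, give the learner $Y_{k,n}=\hat f-\theta_{k,n}X_{k,n}$. If $\theta_{k,n}>L$, give the learner $Y_{k,n}=0$.

Servers give non-preemptive priority to sampling jobs.

---

### 5.2. Dealing with feedback delay

Every class has an arrival in every slot, so the sampling jobs exist. Until a server has finished its sampling jobs, it works only on them and on at most one job that was in service when the episode began. This is at most $(K+1)B\le H$ units of work, served at rate at least $1$. Hence every sampling job completes within its own episode, and P-JSQ is admissible.

Let $\mathbb E_n$ denote expectation given the history of the whole system before episode $n$. Learner $k$ faces the problem of Section 4 with
$$g_{k,n}(x)=\big(f_k(x)-\theta_{k,n}x\big)\,\mathbb 1\{\theta_{k,n}\le L\}.$$
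Indeed, this function is concave and is determined before episode $n$. It is $L$-Lipschitz because the slopes of $f_k$ lie in $[0,L]$. It vanishes at $0$, so $|g_{k,n}|\le LB$ and (3) holds. Furthermore,
$$g_{k,n}(X_{k,n})=f_k(x_{k,n})-\theta_{k,n}x_{k,n},\qquad g_{k,n}(x_k^*)\ge f_k(x_k^*)-\theta_{k,n}x_k^*.\tag{6}$$
Both relations are immediate when $\theta_{k,n}\le L$. When $\theta_{k,n}>L$, they follow from $f_k(0)=0$ and $f_k(x)\le Lx$.

### 5.3. Performance analysis

#### 5.3.1. Utility regret

**Lemma 2.** *Under P-JSQ,*
$$\mathbb E\big[T\cdot OPT-\hat U\big]\le\Big(16KCG\ln(3T)+\tfrac12C^2(K^2B^2+M)\Big)V+HKC^2 .$$

**Proof.** In episode $n$, let $a_{k,n}$ be the number of class-$k$ arrivals, $w_{m,n}$ the work sent to server $m$, and $c_{m,n}$ the service that $m$ offers. The routing rule gives $\frac1V\sum_mQ_{m,n}w_{m,n}=\sum_k\theta_{k,n}a_{k,n}x_{k,n}$. So the identity in (6) gives two expressions for the same quantity:
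$$\begin{aligned}J_n&:=\sum_ka_{k,n}\,g_{k,n}(X_{k,n})+\frac1V\sum_mQ_{m,n}c_{m,n}\\&\phantom{:}=\sum_ka_{k,n}f_k(x_{k,n})+\frac1V\sum_mQ_{m,n}(c_{m,n}-w_{m,n}).\end{aligned}$$
We bound the first from below and the second from above.

*Lower bound.* Let $d_{k,n}$ and $D_k$ be the quantities of Lemma 1 for learner $k$ and the point $x_k^*$. The arrivals and services of episode $n$ are independent of the past and of the draws $X_{k,n}$. Applying (1) with $q_m=Q_{m,n}/V$, and then the inequality in (6), we get
$$\mathbb E_n[J_n]\ge H\sum_k\lambda_k\Big(\mathbb E_n[g_{k,n}(X_{k,n})]+\theta_{k,n}x_k^*\Big)\ge H\cdot OPT-H\sum_k\lambda_kd_{k,n}.\tag{7}$$

*Upper bound.* If queue $m$ empties during episode $n$, then $Q_{m,n+1}\le w_{m,n}$. Otherwise $Q_{m,n+1}=Q_{m,n}-c_{m,n}+w_{m,n}$. In both cases $Q_{m,n+1}\le[Q_{m,n}-c_{m,n}]^++w_{m,n}$, and squaring gives
$$2Q_{m,n}(c_{m,n}-w_{m,n})\le Q_{m,n}^2-Q_{m,n+1}^2+w_{m,n}^2+c_{m,n}^2 .$$
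Sum over $m$ and $n$. Using $Q_{m,1}=0$, $\sum_mw_{m,n}\le HKCB$, $c_{m,n}\le HC$ and $NH^2\le V^2$, we obtain
$$\sum_nJ_n\le\hat U+\tfrac12C^2(K^2B^2+M)V.\tag{8}$$

Since $T\cdot OPT\le NH\cdot OPT+HKC^2$, inequalities (7) and (8) imply
$$T\cdot OPT-\hat U\le H\sum_k\lambda_kD_k+\sum_n\big(\mathbb E_n[J_n]-J_n\big)+\tfrac12C^2(K^2B^2+M)V+HKC^2.\tag{9}$$
The second sum has mean zero. The claim follows from Lemma 1, together with $\lambda_k\le C$, $H\sqrt N\le V$ and $N\le T$. $\square$

#### 5.3.2. Queueing regret

**Lemma 3.** *Under P-JSQ, $Q_m(t)\le LV+HKCB$ for all $m$ and all $t\le T+1$, on every sample path.*

**Proof.** If $Q_{m,n}>LV$, every class routed to $m$ has price above $L$, so the queue does not grow during episode $n$. Otherwise it starts the episode at no more than $LV$ and receives at most $HKCB$ units of work. The bound follows by induction on $n$, since no work is added after the last episode. $\square$

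Substituting Lemmas 2 and 3 into (2) and applying Proposition 1 proves the main theorem.

**Theorem 1.** *The P-JSQ policy is admissible when utilities are observed only at job completion, and*
$$R(\pi^{\text{P-JSQ}},T)\le\Big(16KCG\ln(3T)+\tfrac12C^2(K^2B^2+M)+ML^2\Big)\sqrt{HT}+HKC^2+MLB(HKC+1),$$
*where $H=\lceil(K+1)B\rceil$ and $G=C+LB$. In particular, $R(\pi^{\text{P-JSQ}},T)=O(\sqrt T\log T)$.*

The same policy is admissible when feedback is immediate. Theorem 1 therefore covers the settings of both Theorem 4 and Theorem 5 of [1].

#### 5.3.3. Remarks

- **High-Probability Bound:** The intermediate results [1, Theorems 2 and 3] hold with high probability, and the proof above gives such a bound as well. By Lemma 1, Markov's inequality and a union bound, with probability at least $1-1/(2T)$ all $D_k$ are at most $8G\sqrt N\ln(18KTN^2)$. By Lemma 3, $|J_n|$ is bounded by a constant independent of $T$. The Azuma–Hoeffding inequality then bounds the martingale sum in (9) by $O(\sqrt{T\log T})$ with probability at least $1-1/(2T)$. So (2), (9) and Lemma 3 give $T\cdot OPT-U(\pi^{\text{P-JSQ}},T)=O(\sqrt T\log T)$ with probability at least $1-1/T$.

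- **Computational Aspect:** A round of Algorithm 1 takes $O(N)$ arithmetic operations, since $r_n$ is given by partial sums on each side of $z_n$. The policy solves no linear programs. Each class needs only its own observations and the workloads of the servers in $S_k$.

## 6. Related works

We now describe the origin of each ingredient and its relation to the present problem. We know of no earlier proof of the $\tilde O(\sqrt T)$ guarantee for this model other than that of [1].

### 6.1. Bandit convex optimization

SCBA [2] is designed for a fixed objective. Our functions $g_{k,n}$ change with the queues, so we need a learner that tolerates changing objectives. In one dimension, regret $\tilde O(\sqrt T)$ for such objectives was first shown non-constructively by Bubeck, Dekel, Koren and Peres [6]. The kernel method of [3] achieves it explicitly, and Lemma 1 is a discrete variant of that result. Multidimensional algorithms have since improved considerably, most recently to regret of order $d^{3/2}\sqrt T$ in dimension $d$ [7]. The multidimensional methods of [3] and [7] rely on focus regions and restarts. Pricing lets us stay in one dimension, where neither is needed.

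### 6.2. Bandits with knapsacks

Immorlica, Sankararaman, Schapire and Slivkins [8] handle stochastic resource constraints by running an adversarial bandit algorithm on a Lagrangian, against a second learner that sets the prices. In [8, Section 7.4] they apply this to bandit convex optimization, using the multidimensional algorithm of [3]. Lemma 2 rests on the same principle. Their model has known total budgets and immediate feedback, whereas here capacity is unknown, unused service is lost, and feedback passes through the queues.

### 6.3. Network utility maximization

Decomposing a separable utility through prices is classical [9]. The drift-plus-penalty method [4] uses queue lengths as the prices, and obtains deterministic queue bounds when marginal utilities are bounded. Inequality (8) and Lemma 3 are instances of these arguments.

For unknown utilities, Fu and Modiano [10] combine queue-based prices with gradient estimates. That approach gives regret $\tilde O(T^{3/4})$ in the present problem [1, Appendix E]. Dai and Huang [11] combine drift-plus-penalty with a gradient-based bandit learner in adversarial multi-hop networks, where the learner must adapt to unbounded queues. In P-JSQ, the threshold keeps the feedback bounded, and (6) shows that this costs nothing in the comparison with $\boldsymbol x^*$.

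## 7. Conclusion

We have given a self-contained proof that elastic job scheduling with unknown utility functions admits regret $O(\sqrt T\log T)$. Using queue lengths as prices removes the need to estimate the capacity region and reduces learning to $K$ one-dimensional problems. Two questions remain. We have not determined the optimal dependence on $K$ and $M$. Also, like [1], we rely on priority service for sampling jobs, and our argument does not give the same rate when servers must work in first-come-first-served order.
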